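\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PA}{\mathsf{PolyAtt}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{The Price of Degree in Polynomial Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial attention replaces the exponential in softmax by a power $z^\beta$ in order to avoid time quadratic in the context length $n$. Song, Xu and Yin argued that $\beta$ should be large for the model to be expressive. But once $\beta$ is large enough for a head to single out each of its $n$ tokens, expanding the polynomial saves nothing. We ask whether polynomial attention can be expressive and fast at the same time.

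We show that it can, and we determine the degrees for which this holds. For head dimension $d$, let $\beta_*=\log n/\log(2+d/\log n)$. This is the order of the degree needed to single out $n$ tokens. For every constant $C$, attention of degree at most $C\beta_*$ can be approximated in time $n^{2-\Omega(1/C)}$, with no assumption on the entries or the sparsity of the input. Under the Strong Exponential Time Hypothesis, in superlogarithmic dimension, every asymptotically larger degree requires time $n^{2-o(1)}$.

At the critical point $d^{\beta/2}=n$ our algorithm takes time about $n^{2\omega/3}$, where $\omega$ is the matrix multiplication exponent. A smaller exponent would improve on the algorithm of Karppa, Kaski and Kohonen for the light bulb problem. Degree-four attention can be approximated in $\wt O(nd^{\omega-1})$ time, the cost of one linear layer.
\end{abstract}

\section{Introduction}

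Attention takes time quadratic in the context length $n$. For softmax attention at high accuracy, this is unavoidable under the Strong Exponential Time Hypothesis (SETH) unless the entries are small \cite{as23}. Kacham, Mirrokni and Zhong \cite{kmz23} proposed using a power in place of the exponential.

\begin{definition}[Polynomial attention]\label{def:att}
Let $\beta\ge2$ be real, and let $Q,K,V\in\R^{n\times d}$ have rows $q_i,k_j,v_j$. Put
\begin{align*}
\alpha_i:=\sum_{j=1}^n|\langle q_i,k_j\rangle|^\beta,\qquad P_{i,j}:=\alpha_i^{-1}|\langle q_i,k_j\rangle|^\beta ,
\end{align*}
where every $\alpha_i$ is assumed positive. The output of the head is $PV$. We say that the head \emph{addresses} $n$ tokens if $P_{i,i}\ge0.9$ for all $i$.
\end{definition}

Here $Q,K,V$ are the token embeddings after multiplication by the weights. The absolute value has no effect if $\beta$ is even or the scores are nonnegative.

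Song, Xu and Yin \cite{sxy23} studied the role of $\beta$. They gave two datasets that a particular network separates when $\beta$ is of order $\log n$, and fails to separate when $\beta$ is small. They concluded in favor of high degree.

This conclusion works against the reason for using polynomials. Polynomial attention is linear in $n$ because $\langle q,k\rangle^\beta$ expands into about $d^\beta$ features. A head can address $n$ tokens only if $d^{\beta/2}=\Omega(n)$ (Lemma~\ref{lem:lewis}), and then the expansion is no faster than writing down $P$. Importance sampling reduces the number of keys to about $d^{\beta/2}$, so it stops helping at the same point. The sketch of \cite{kmz23} is fast, but its error is measured against the products $\|q_i\|_2^\beta\|k_j\|_2^\beta$, which can exceed $\alpha_i$ by an arbitrary factor. We ask for a guarantee on the output of the head.

\begin{definition}[Approximate polynomial attention]\label{def:problem}
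In the problem $\PA(n,d,\beta,\epsilon)$ we are given arbitrary $Q,K,V$ as in Definition~\ref{def:att}. We must return a matrix $O$ such that, with probability at least $1-1/n$,
\begin{align*}
\|O-PV\|_\infty\le\epsilon\|V\|_\infty .
\end{align*}
\end{definition}

\subsection{Main Result}

Throughout the paper, let
\begin{align*}
\beta_*:=\frac{\log n}{\log(2+d/\log n)} .
\end{align*}

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:main:informal}
Let $100\log n\le d\le n^{0.05}$, and let $\epsilon\in(0,1)$ be a constant.
\begin{itemize}
\item The least degree at which a head can address $n$ tokens is $\Theta(\beta_*)$.
\item If $\beta\le C\beta_*$ for a constant $C\geq 1$, then $\PA$ can be solved in time $n^{2-\Omega(1/C)}$.
\item If $\beta/\beta_*\to\infty$ and $d/\log n\to\infty$, then $\PA$ requires time $n^{2-o(1)}$ under SETH.
\end{itemize}
\end{theorem}

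So the smallest degree that addresses $n$ tokens and the largest affordable degree have the same order, and every constant multiple of it is affordable. For logarithmic head dimension this order is $\log n$, as in \cite{sxy23}. The first item follows from known bounds, and we include it for comparison with the other two.

Our second theorem gives much better exponents up to and around the addressing threshold.

\begin{theorem}[Informal version of Theorems~\ref{thm:time}, \ref{thm:bulb} and \ref{thm:exact}]\label{thm:time:informal}
Up to a factor $\wt O(\epsilon^{-2})$, $\PA$ can be solved in time
\begin{align*}
\begin{array}{ll}
n\,d^{\omega-1} & \text{if }\beta\le4,\\[2pt]
n\,d^{(\omega/3-1/2)\beta+2} & \text{if }d^\beta\le n^2,\\[2pt]
d^2\,n^{\omega\gamma/(\gamma+1)} & \text{if }d^\beta\le n^\gamma\text{ for a constant }\gamma\ge2 .
\end{array}
\end{align*}
At $d^\beta\approx n^2$ the exponent of $n$ is $2\omega/3$, and any smaller exponent would carry over to the light bulb problem. At the same point, accuracy $\epsilon=c/n$ requires quadratic time under the hyperclique hypothesis.
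\end{theorem}

With $\omega=2.372$ \cite{adv25}, the exponent $2\omega/3$ is below $1.582$, and the cost per token falls from $d^{\beta+1}$ to $d^{0.291\beta+2}$. The bound $9/4$ in the preprint \cite{ope26} would bring these exponents arbitrarily close to $3/2$ and $\beta/4+2$.

The algorithm multiplies each key by a random scalar, so that the largest score in each row is a sample from that row of $P$. After this rescaling, the sorted scores in every row decay like a power law, whatever the input was. This lets us add up groups of queries and groups of keys and still detect the maxima, as in light bulb algorithms. Unlike in that setting, the rows have unknown scales, and one key may be large for many queries of a group. We remove the first obstacle by a halving search. For the second, we show that at most $\sqrt n$ keys are popular in this sense, and that a sketch of half the degree handles them within the same time bound.

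We do not prove that the exponents in Theorem~\ref{thm:time:informal} are optimal under SETH. The algorithms are stated for exact real arithmetic, and except for $\beta\le4$ their advantage comes from fast matrix multiplication.

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preli} fixes notation and tools. Section~\ref{sec:property} proves structural properties of polynomial attention. Section~\ref{sec:maxima} shows how to find row maxima. Section~\ref{sec:upper} states the main result formally and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds.

\section{Related Work}\label{sec:related}

\paragraph{Polynomial attention.}
Besides \cite{kmz23,sxy23}, the closest work is \cite{kbkw24}. It uses leverage scores and Lewis weights to find about $d^{\beta/2}$ keys that contain all large attention weights. Bounds of this kind are also known as comparisons of weak and strong moments \cite{ln19}. Li, Wang and Woodruff \cite{lww19} show that $\wt\Theta(d^{\beta/2})$ bits are needed to estimate a normalizer $\alpha_i$ to constant accuracy. Sarlos, Song, Woodruff and Zhang \cite{sswz23} prove SETH lower bounds for relative-error low-rank approximation of entrywise powers, and \cite{opa26} proves feature-rank lower bounds for nonnegative kernel attention. We know of no earlier truly subquadratic algorithm for Definition~\ref{def:problem} at degrees that can address $n$ tokens.

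\paragraph{Complexity of softmax attention.}
Alman and Song \cite{as23} found a threshold in the size of the entries. Further hardness results appear in \cite{ay25,hap26,sxyy26}. Polynomial attention is invariant under scaling, so its threshold has to be expressed through the degree. Sampling from attention by random perturbation is used in \cite{har25}, together with nearest neighbor search.

\paragraph{Sketching and correlation search.}
We use several known ideas. Rescaling by exponential variables comes from $\ell_p$ sampling and moment estimation \cite{and17,jw18}. Signed hashing of a vector is due to \cite{ccf02}, and of a matrix product to \cite{pag13}. Valiant \cite{val15} combined tensor powers, grouping and fast matrix multiplication to find correlated pairs. Karppa, Kaski and Kohonen \cite{kkk16} reached the exponent $2\omega/3$ by also computing the group sums with matrix multiplication, and we follow their choice of parameters. Their algorithm is for sign vectors with a promised gap between a few outliers and all other pairs. We obtain the same exponent for attention, which has no such promise. Our SETH lower bound uses the protocol of Rubinstein \cite{rub18}, amplified as in Chen's hardness result for approximate maximum inner product \cite{che18}.

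\section{Preliminary}\label{sec:preli}

After the notation, Section~\ref{sub:prob} recalls tail bounds, Section~\ref{sub:matrix} collects facts on matrix products, and Section~\ref{sub:decay} defines the matrices that our algorithm works on.

\paragraph{Notations.}
Logarithms are natural, $n$ is sufficiently large, and $d\le n$. We write $\|V\|_\infty$ for the largest absolute entry of $V$, and $M^{\circ h}$ for the entrywise $h$-th power of $M$. We put
\begin{align*}
L_0:=\lceil10\log n\rceil,\qquad L:=8L_0 .
\end{align*}
The notation $\wt O$ hides factors polynomial in $\beta$ and $\log n$, and constants depending on the fixed parameters $p,\gamma,C$. Arithmetic operations, comparisons, real powers and random samples have unit cost. Hardness hypotheses refer to randomized algorithms in the same model. All our hard instances have integer entries of $O(\log n)$ bits.

\subsection{Probability Tools}\label{sub:prob}

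\begin{fact}[Hoeffding and Chernoff bounds]\label{fac:tail}
Let $X$ be a sum of $s$ independent random variables in $[0,1]$. For $t>0$ and $\mu\ge\E[X]$,
\begin{align*}
\Pr[|X-\E[X]|\ge t]\le2e^{-2t^2/s},\quad \Pr[X\ge2\mu]\le e^{-\mu/3},\quad \Pr[X\le\E[X]/2]\le e^{-\E[X]/8}.
\end{align*}
\end{fact}

\subsection{Matrix Products}\label{sub:matrix}

Let $\T(a,b,c)$ be the time to multiply an $a\times b$ matrix by a $b\times c$ matrix, maximized over the orderings of $a,b,c$. Arguments are rounded up. Let $\omega\in[2,3]$ be any constant with $\T(m,m,m)=O(m^\omega)$.

\begin{fact}\label{fac:mm}
Multiplying one argument of $\T$ by $\lambda\ge1$ increases it by a factor $O(\lambda)$, by splitting into blocks. In particular $\T(a,m,m)=O(am^{\omega-1})$ for $a\ge m$. Moreover, $\T(m,m^{0.17},m)=m^{2+o(1)}$ \cite{cop82}.
\end{fact}

We say that $M\in\R^{n\times N}$ has \emph{width} $D$ if it is given as $XY^\top$ with $X\in\R^{n\times D}$ and $Y\in\R^{N\times D}$. We always have $N\le n$.

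\begin{lemma}[Lifting]\label{lem:lift}
Let $M$ have width $d$, let $h\ge1$ be an integer, and let $D_h:=\binom{d+h-1}{h}$.
\begin{itemize}
\item {\bf Part 1.} $M^{\circ h}$ has width $D_h\le d^h$, and its factors can be computed in time $O(nhD_h)$.
\item {\bf Part 2.} If $h-1\le\beta_*/1000$, then $D_h\le d\,n^{0.02}$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Expand $\langle x,y\rangle^h$ by the multinomial theorem.

{\bf Proof of Part 2.} Put $a=d/\log n$, $\eta=10^{-3}$ and $z=\eta/(2+a)$. Since $\sum_{r\ge 0}D_rz^r=(1-z)^{-d}$,
\begin{align*}
\log D_{h-1}\le(h-1)\big(\log(2+a)+\log1000\big)+2zd\le(\eta+10\eta+2\eta)\log n,
\end{align*}
where the second step uses the bound on $h-1$ and $\log1000\le10\log(2+a)$. Finally, $D_h\le dD_{h-1}$.
\end{proof}

\subsection{Definition of Decaying Matrices}\label{sub:decay}

\begin{definition}\label{def:decay}
Let $M_{i,(r)}$ denote the $r$-th largest absolute value in row $i$ of a matrix $M$.
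\begin{itemize}
\item $M$ is \emph{$p$-decaying} if it has no zero row and $M_{i,(r)}\le(L/r)^{1/p}M_{i,(1)}$ for all $i,r$.
\item $A$ is \emph{$p$-normalized} if $A_{i,(r)}\le\min\{1,(L/r)^{1/p}\}$ for all $i,r$. An entry of such a matrix is \emph{heavy} if its absolute value is at least $1/2$.
\end{itemize}
A \emph{row maximum} is an entry of largest absolute value in its row.
\end{definition}

\begin{fact}\label{fac:decay}
\leavevmode
\begin{itemize}
\item {\bf Part 1.} If $M$ is $\beta$-decaying and $hp\ge\beta$, then $M^{\circ h}$ is $p$-decaying, and its row maxima are in the same positions.
\item {\bf Part 2.} If $A$ is $p$-normalized and $0<u\le p$, then every row $i$ and every nonempty set $J$ of columns satisfy $\sum_{j\in J}|A_{i,j}|^u\le L^2|J|^{1-u/p}$.
\end{itemize}
\end{fact}
\begin{proof}
Part 1 holds because $t^{hp}\le t^\beta$ for $t\in[0,1]$. In Part 2 the sum is at most
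\begin{align*}
\sum_{r\le|J|}(L/r)^{u/p}\le L|J|^{1-u/p}\sum_{r\le|J|}1/r\le L^2|J|^{1-u/p}. &\qedhere
\end{align*}
\end{proof}

\section{Properties of Polynomial Attention}\label{sec:property}

Section~\ref{sub:race} turns attention into a search for row maxima. Section~\ref{sub:prune} discards keys that cannot give a maximum. Section~\ref{sub:address} determines the degree needed for addressing.

\subsection{Random Rescaling of the Keys}\label{sub:race}

\begin{lemma}\label{lem:race}
Suppose that
\begin{itemize}
\item $E_1,\dots,E_n$ are independent exponential random variables of mean $1$,
\item $M_{i,j}:=\langle q_i,E_j^{-1/\beta}k_j\rangle$, and $J_i$ is the position of the maximum of row $i$ of $M$.
\end{itemize}
Then
\begin{itemize}
\item {\bf Part 1.} $\Pr[J_i=j]=P_{i,j}$ for all $i,j$.
\item {\bf Part 2.} With probability at least $1-3n^{-9}$, the matrix $M$ is $\beta$-decaying and $E_{J_i}\le L_0P_{i,J_i}$ for all $i$.
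\end{itemize}
\end{lemma}
\begin{proof}
Fix $i$ and put $y_j:=|M_{i,j}|^\beta/\alpha_i=P_{i,j}/E_j$.

{\bf Proof of Part 1.} The variables $1/y_j$ are independent and exponential with rates $P_{i,j}$, which sum to $1$. Their minimum is therefore exponential with rate $1$, and it is attained at $j$ with probability $P_{i,j}$.

{\bf Proof of Part 2.} By the above, $\max_jy_j\ge1/L_0$ except with probability $e^{-L_0}$. This is the bound on $E_{J_i}$. For every $r\ge1$,
\begin{align*}
\Pr\big[\,\#\{j:y_j\ge e^2/r\}\ge r\,\big]
\le\sum_{|J|=r}\prod_{j\in J}\frac{rP_{i,j}}{e^2}
\le\frac{(r/e^2)^r}{r!}\le e^{-r},
\end{align*}
where the first step uses a union bound and $\Pr[E_j\le t]\le t$, the second uses $\sum_jP_{i,j}=1$, and the last uses $r!\ge(r/e)^r$.

So, except with further probability $2e^{-L_0}$, the $r$-th largest $y_j$ is at most $e^2/r\le(L/r)\max_jy_j$ for all $r\ge L_0$. For $r<L_0$ the decay bound is trivial. A union bound over $i$ finishes the proof.
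\end{proof}

\subsection{Discarding Keys}\label{sub:prune}

The next lemma is the known computation of Lewis weight overestimates \cite{ccly19,jls22}. We include its short proof.

\begin{lemma}\label{lem:lewis}
Given $K$, one can compute in time $\wt O(nd^{\omega-1})$ numbers $s_j\ge0$ such that $\sum_js_j\le2d^{\beta/2}$ and $P_{i,j}\le s_j$ for all $i,j$ and every $Q$.
\end{lemma}
\begin{proof}
Give zero keys $s_j=0$ and remove them. Deleting linearly dependent columns of $K$ does not change the set of vectors $Kq$, and takes time $\wt O(nd^{\omega-1})$. So we may assume that $K$ has rank $d$ and no zero row.

For positive $w\in\R^n$ put
\begin{align*}
G(w):=\sum_jw_j^{1-2/\beta}k_jk_j^\top,\qquad f_j(w):=\log\big(k_j^\top G(w)^{-1}k_j\big)-\tfrac2\beta\log w_j .
\end{align*}
The function $f_j$ is convex. Indeed, $k_j^\top G(w)^{-1}k_j=\max_x\langle k_j,x\rangle^2/x^\top G(w)x$, and $x^\top G(w)x$ is concave in $w$.

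Start with $w_j^{(0)}=d/n$ and iterate $w_j^{(t+1)}=w_j^{(t)}e^{f_j(w^{(t)})}$. The new weights are the leverage scores of the rows $(w_j^{(t)})^{1/2-1/\beta}k_j$. So they lie in $(0,1]$, sum to $d$, and take time $\wt O(nd^{\omega-1})$ to compute. Let $w$ be the average of $w^{(0)},\dots,w^{(\tau-1)}$, where $\tau=\lceil\beta\log n\rceil+1$. Convexity gives
\begin{align*}
f_j(w)\le\tau^{-1}\log\big(w_j^{(\tau)}/w_j^{(0)}\big)\le1/\beta .
\end{align*}
Hence, for every $q$,
\begin{align*}
|\langle q,k_j\rangle|^\beta
\le\big(k_j^\top G(w)^{-1}k_j\big)^{\beta/2}\big(q^\top G(w)q\big)^{\beta/2}
\le\sqrt e\,w_j\cdot d^{\beta/2-1}\sum_l|\langle q,k_l\rangle|^\beta,
\end{align*}
where the first step is Cauchy--Schwarz, and the second uses $f_j(w)\le1/\beta$, H\"older's inequality and $\sum_lw_l=d$. Take $s_j=2d^{\beta/2-1}w_j$.
\end{proof}

\begin{lemma}\label{lem:prune}
In the setting of Lemma~\ref{lem:race}, keep only the columns $j$ of $M$ with $E_j\le L_0s_j$. With probability at least $1-4n^{-9}$, at most $Ld^{\beta/2}$ columns remain, they include every $J_i$, and they form a $\beta$-decaying matrix.
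\end{lemma}
\begin{proof}
The columns are kept independently, and their expected number is at most $2L_0d^{\beta/2}$. Apply Fact~\ref{fac:tail} with $\mu=4L_0d^{\beta/2}$. By Part 2 of Lemma~\ref{lem:race}, every $J_i$ is kept. Deleting columns that contain no row maximum preserves decay.
\end{proof}

\subsection{The Degree Needed for Addressing}\label{sub:address}

\begin{lemma}\label{lem:address}
Let $d\le n^{0.05}$.
\begin{itemize}
\item {\bf Part 1.} If $\beta\le\beta_*/500$, then no head addresses $n$ tokens.
\item {\bf Part 2.} If $d\ge100\log n$ and $\beta\ge8\beta_*$, then some head addresses $n$ tokens.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Lift with $h=\lfloor\beta/2\rfloor$. By Lemma~\ref{lem:lift}, $P$ is also an attention matrix of degree $\beta/h\in[2,4)$ in dimension $D_h\le n^{0.07}$. Lemma~\ref{lem:lewis} gives $\sum_iP_{i,i}\le2n^{0.14}<0.9n$.

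{\bf Proof of Part 2.} By Fact~\ref{fac:tail} there are $q_i=k_i\in\{\pm1\}^d$ with $|\langle q_i,k_j\rangle|\le\sqrt{6d\log n}$ for $i\ne j$. Put $a=d/\log n\ge100$, so that $a/6\ge\sqrt{2+a}$. Then
\begin{align*}
\sum_{j\ne i}P_{i,j}\le n(6/a)^{\beta/2}\le n(2+a)^{-\beta/4}\le1/n. &\qedhere
\end{align*}
\end{proof}

\section{Row Maxima of Decaying Matrices}\label{sec:maxima}

In this section $p$ is a constant. Section~\ref{sub:scale} reduces the search for maxima to listing heavy entries. Section~\ref{sub:hash} gives a listing procedure, and Section~\ref{sub:popular} shows how to meet its hypotheses on every input.

\subsection{Unknown Row Scales}\label{sub:scale}

\begin{lemma}\label{lem:scale}
Let $M\in\R^{n\times N}$ be $p$-decaying of width $D$. Its row maxima can be found in time $\wt O(\T(n,D,D))$, plus $O(\log n)$ calls to a procedure that lists the heavy entries of a $p$-normalized $n\times N$ matrix of width $D$.
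\end{lemma}
\begin{proof}
Write $M=XY^\top$ and compute the Euclidean row norms $u_i=(x_i^\top Y^\top Yx_i)^{1/2}$. Then $M_{i,(1)}\le u_i\le\sqrt N M_{i,(1)}$.

As long as $u_i\ge M_{i,(1)}$ for all $i$, the matrix $(M_{i,j}/u_i)$ is $p$-normalized. List its heavy entries. If row $i$ has one, the largest of them is the row maximum, and we replace that row by zero from now on. Otherwise $M_{i,(1)}<u_i/2$, and we halve $u_i$. Every row is finished after $O(\log n)$ rounds.
\end{proof}

\subsection{Grouping Rows and Columns}\label{sub:hash}

\begin{lemma}\label{lem:hash}
Suppose that
\begin{itemize}
\item $A\in\R^{n\times N}$ is $p$-normalized of width $D$, and $W=A^{\circ k}$ with $k\in\{1,2\}$,
\item $\sum_jW_{i,j}^2\le S$ for all $i$, and $\frac1n\sum_iW_{i,j}^2\le c$ for all $j$,
\item the integers $1\le g\le n$ and $1\le g'\le N$ satisfy $(g-1)c+g(g'-1)S/N\le1/(2000L)$.
\end{itemize}
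Then the heavy entries of $A$ can be listed with probability at least $1-n^{-10}$, in time
\begin{itemize}
\item $\wt O\big(nD+\T(n/g,D,N/g')\big)$ if $k=1$,
\item $\wt O\big(\frac ng\T(D,g,D)+\frac N{g'}\T(D,g',D)+\T(n/g,D^2,N/g')\big)$ if $k=2$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf One trial.} Permute the rows at random and cut them into groups of size $g$, the last possibly smaller. Independently do the same to the columns with size $g'$. Draw independent uniform signs $\sigma_i$ and $\sigma'_j$. A \emph{cell} is the product $I\times J$ of a row group and a column group. Writing $A=XY^\top$, the \emph{sum} of this cell is
\begin{align}\label{eq:cell}
\sum_{i\in I,\,j\in J}\sigma_i\sigma'_jW_{i,j}=\Big\langle\sum_{i\in I}\sigma_ix_i^{\otimes k},\ \sum_{j\in J}\sigma'_jy_j^{\otimes k}\Big\rangle .
\end{align}
For each bit position of the row index or of the column index, we also form the \emph{masked sum}, which keeps only the indices whose bit is $1$. There are at most $L_0$ sums per cell in all.

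For each cell whose sum has absolute value at least $1/8$, we decode a pair of indices. A bit is set to $1$ exactly when its masked sum has absolute value at least $1/8$. We report the decoded pair if it lies in the cell.

{\bf Noise.} Fix $(i,j)$. The \emph{noise} in a sum of its cell is the contribution of all other pairs. Another given row shares the group of $i$ with probability at most $2(g-1)/n$, and likewise for columns. The products $\sigma_{i'}\sigma'_{j'}$ are orthonormal. So the second moment of each noise is at most
\begin{align*}
\frac{2(g'-1)}{N}\,S+\frac{2(g-1)}{n}\,nc+\frac{4(g-1)(g'-1)}{nN}\,nS\le\frac1{500L},
\end{align*}
where the three terms come from row $i$, from column $j$ and from the remaining pairs, and the inequality is the hypothesis on $g,g'$. By Chebyshev's inequality, all the noises are below $1/16$ in absolute value with probability at least $1-256L_0/(500L)>0.9$.

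On this event, $(i,j)$ is reported if $|W_{i,j}|\ge1/4$, and it is not reported if $|W_{i,j}|<1/16$.

{\bf Voting.} Run $O(\log n)$ independent trials and keep the pairs reported in more than half of them. By Fact~\ref{fac:tail} and a union bound, with probability at least $1-n^{-10}$ we keep every heavy entry of $A$, and only entries with $|A_{i,j}|\ge1/16$. There are at most $16^pL$ such entries in a row. We evaluate them exactly in time $\wt O(nD)$ and output the heavy ones.

{\bf Time.} For $k=1$, the group sums on the right of Eq.~\eqref{eq:cell} take time $O(nD)$. For $k=2$, the sum $\sum_{i\in I}\sigma_ix_ix_i^\top$ is the product of a $D\times g$ matrix and a $g\times D$ matrix, and similarly for columns. One further matrix product gives the sums of all cells. Masked sums are computed in the same way, and votes are counted by sorting.
\end{proof}

\subsection{Popular Columns}\label{sub:popular}

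If the rows are not grouped, the column bound $c$ plays no role.

\begin{lemma}[Grouping columns only]\label{lem:one}
Let $p\ge2$, and let $A\in\R^{n\times N}$ be $p$-normalized of width $D$. Its heavy entries can be listed in time $\wt O(\T(n,D,N^{1-2/p}))$, with probability at least $1-n^{-10}$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:hash} with $k=g=c=1$. By Fact~\ref{fac:decay} we may take $S=L^2N^{1-2/p}$. Take $g'=1+\lfloor N/(2000LS)\rfloor$, so that $N/g'\le2000LS$.
\end{proof}

Grouping rows fails on a column that is large in many rows. Decay forces such columns to be few, and Lemma~\ref{lem:one} takes care of them.

\begin{lemma}[Grouping both sides]\label{lem:two}
Suppose that
\begin{itemize}
\item $p\ge6$, and $A\in\R^{n\times N}$ is $p$-normalized of width $D$,
\item $\Gamma:=N^{2/p}$ and $\Delta:=N^{1/2-1/p}$, so that $\Gamma\le\Delta$ and $N=\Gamma\Delta^2$.
\end{itemize}
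Then the heavy entries of $A$ can be listed with probability at least $1-3n^{-10}$, in time
\begin{align*}
\wt O\Big(\T(n,D,\Delta)+\frac n\Gamma\T(D,\Gamma,D)+\T(n/\Gamma,D^2,\Delta^2)\Big).
\end{align*}
\end{lemma}
\begin{proof}
Put $c_j:=\frac1n\sum_iA_{i,j}^4$ and $J_0:=\{j:c_j>L^2/\Gamma\}$. If $J_0$ is nonempty, then
\begin{align*}
|J_0|\cdot L^2/\Gamma<\sum_{j\in J_0}c_j\le L^2|J_0|^{1-4/p},
\end{align*}
where the second step averages Part 2 of Fact~\ref{fac:decay} over the rows. Hence $|J_0|<\Gamma^{p/4}=\sqrt N$.

Sample $\lceil\Gamma\rceil$ rows independently and uniformly, and compute them in time $\T(\Gamma,D,N)\le\T(n,D,\Delta)$. Let $J$ be the set of columns in which the sample mean of $A_{i,j}^4$ exceeds $2L^2/\Gamma$. By Fact~\ref{fac:tail}, except with probability $Ne^{-L^2/3}$, we have $J\subseteq J_0$, and $c_j\le4L^2/\Gamma$ for all $j\notin J$.

Apply Lemma~\ref{lem:one} to the columns in $J$. This takes time $\wt O(\T(n,D,\Delta))$, because $|J|^{1-2/p}\le\Delta$.

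Now replace those columns by zero and apply Lemma~\ref{lem:hash} with
\begin{align*}
k=2,\qquad c=4L^2/\Gamma,\qquad S=L^2N/\Gamma^2,\qquad g=g'=1+\big\lfloor\Gamma/(10^4L^3)\big\rfloor .
\end{align*}
This value of $S$ is valid by Fact~\ref{fac:decay}. Using $g(g-1)\le2(g-1)^2$, we check that
\begin{align*}
(g-1)c+g(g-1)S/N\le\frac4{10^4L}+\frac2{10^8L^4}\le\frac1{2000L}.
\end{align*}
Since $\Gamma/(10^4L^3)\le g\le\lceil\Gamma\rceil$, Fact~\ref{fac:mm} gives the stated time.
\end{proof}

\begin{theorem}\label{thm:maxima}
Let $M\in\R^{n\times N}$ be $p$-decaying of width $D$. With probability at least $1-n^{-9}$, its row maxima can be found in time
\begin{itemize}
\item {\bf Part 1.} $\wt O\big(\T(n,D,D)+\T(n,D,N^{1-2/p})\big)$ if $p\ge2$,
\item {\bf Part 2.} $\wt O\big((1+D/\Delta)^2\cdot nN^{\omega(1-2/p)-1}\big)$ if $p\ge6$, where $\Delta=N^{1/2-1/p}$.
\end{itemize}
\end{theorem}
\begin{proof}
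{\bf Proof of Part 1.} Combine Lemmas~\ref{lem:scale} and \ref{lem:one}.

{\bf Proof of Part 2.} Combine Lemmas~\ref{lem:scale} and \ref{lem:two}. By Fact~\ref{fac:mm} every term grows at most quadratically in $D$, so it suffices to treat $D=\Delta$. Since $n/\Gamma\ge\Delta^2$, the three terms of Lemma~\ref{lem:two} are then
\begin{align*}
O(n\Delta^{\omega-1}),\qquad O(n\Delta^{\omega}/\Gamma),\qquad O(n\Delta^{2\omega-2}/\Gamma).
\end{align*}
The first also covers the cost in Lemma~\ref{lem:scale}. The last is the largest, because $\Gamma\le\Delta$ and $\omega\ge2$. It equals $O((n/N)\Delta^{2\omega})$, as claimed.
\end{proof}

\section{Fast Polynomial Attention}\label{sec:upper}

Section~\ref{sub:main} states the main result. Section~\ref{sub:algo} proves the running time bounds.

\subsection{Main Result}\label{sub:main}

The following hypothesis is implied by randomized SETH \cite{wil05}.

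\begin{hypothesis}[Orthogonal Vectors]\label{hyp:ov}
For every $\delta>0$ there is a constant $c$ with the following property. No $O(n^{2-\delta})$-time algorithm decides, given two lists of $n$ vectors in $\{0,1\}^{\lceil c\log n\rceil}$, whether some vector of the first is orthogonal to some vector of the second.
\end{hypothesis}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:main:informal}]\label{thm:main}
Let $d=d(n)\le n^{0.05}$ and $\beta=\beta(n)\ge2$.
\begin{itemize}
\item {\bf Part 1.} If $\beta\le\beta_*/500$, no head addresses $n$ tokens. If $\beta\ge8\beta_*$ and $d\ge100\log n$, some head does.
\item {\bf Part 2.} Let $C\ge1$ be a constant, $\beta\le C\beta_*$ and $\epsilon\in[1/n,1)$. Then $\PA(n,d,\beta,\epsilon)$ can be solved in time $\epsilon^{-2}n^{2-1/(500C)+o(1)}$.
\item {\bf Part 3.} Assume Hypothesis~\ref{hyp:ov}. For every $\delta>0$ there is a constant $C$ such that, if $\beta\ge C\beta_*$ and $d\ge C\log n$, then $\PA(n,d,\beta,\epsilon)$ has no $O(n^{2-\delta})$-time algorithm for any constant $\epsilon<1$.
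\end{itemize}
\end{theorem}
\begin{proof}
Part 1 is Lemma~\ref{lem:address}. Part 2 is Part 1 of Theorem~\ref{thm:time}. Part 3 is proved in Section~\ref{sub:ov}.
\end{proof}

The zero matrix achieves $\epsilon=1$, so Part 3 excludes every nontrivial constant accuracy.

\subsection{Running Time}\label{sub:algo}

\begin{theorem}\label{thm:time}
Let $\beta\ge2$ and $\epsilon\in[1/n,1)$. Then $\PA(n,d,\beta,\epsilon)$ can be solved in time $\wt O(\epsilon^{-2}t)$, where
\begin{itemize}
\item {\bf Part 1.} $t=n^{2-1/(500C)+o(1)}$ if $d\le n^{0.05}$ and $\beta\le C\beta_*$ for a constant $C\ge1$,
\item {\bf Part 2.} $t=nd^{\omega-1}$ if $\beta\le4$,
\item {\bf Part 3.} $t=d^2\cdot nd^{(\omega/3-1/2)\beta}$ if $d^\beta\le n^2$, and the factor $d^2$ can be dropped when $\beta$ is a multiple of $6$,
\item {\bf Part 4.} $t=d^2\cdot n^{\omega\gamma/(\gamma+1)}$ if $d^\beta\le n^\gamma$ for a constant $\gamma\ge2$.
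\end{itemize}
\end{theorem}
\begin{proof}
Repeat the experiment of Lemma~\ref{lem:race} independently $\lceil10\epsilon^{-2}\log n\rceil$ times, and let row $i$ of $O$ be the average of the vectors $v_{J_i}$. By Part 1 of that lemma and Fact~\ref{fac:tail}, each entry of $O$ is within $\epsilon\|V\|_\infty$ of the corresponding entry of $PV$, except with probability $2n^{-5}$.

There are at most $n^2$ entries and $O(n^2\log n)$ repetitions. It therefore suffices to find $J_1,\dots,J_n$ for one repetition in time $\wt O(t)$, with failure probability $O(n^{-9})$. A repetition that exceeds its time bound is stopped. By Lemma~\ref{lem:race} we may assume that $M$ is $\beta$-decaying. For any $p$ and $h:=\lceil\beta/p\rceil$, Fact~\ref{fac:decay} and Lemma~\ref{lem:lift} let us work with the $p$-decaying matrix $M^{\circ h}$ of width $D=D_h$.

{\bf Proof of Part 1.} Take $p=1000C$ and $N=n$. Then $h-1\le\beta_*/1000$, so $D\le n^{0.07}$ by Lemma~\ref{lem:lift}. Put $m=n^{1-2/p}$, so that $D\le m^{0.17}$. By Fact~\ref{fac:mm},
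\begin{align*}
\T(n,D,D)+\T(n,D,m)\le(n/m)\cdot m^{2+o(1)}=n^{2-2/p+o(1)}.
\end{align*}
Apply Part 1 of Theorem~\ref{thm:maxima}.

{\bf Proof of Part 2.} Use Lemma~\ref{lem:prune} to keep $N\le Ld^2$ columns. Take $p=4$, so that $h=1$ and $D=d$. Part 1 of Theorem~\ref{thm:maxima} gives time $\wt O(\T(n,d,d))$.

{\bf Proof of Part 3.} Use Lemma~\ref{lem:prune}, and pad with zero columns so that $N=\min\{n,\lfloor Ld^{\beta/2}\rfloor\}\ge d^{\beta/2}$. Take $p=6$. Then $\Delta=N^{1/3}\ge d^{\beta/6}$. So $D\le d^{\lceil\beta/6\rceil}\le d\Delta$, and $D\le\Delta$ if $\beta$ is a multiple of $6$. Part 2 of Theorem~\ref{thm:maxima} gives time $\wt O((1+D/\Delta)^2nN^{2\omega/3-1})=\wt O(t)$. In both cases $t\ge nd^{\omega-1}$, which covers Lemma~\ref{lem:lewis}.

{\bf Proof of Part 4.} Take $p=2\gamma+2\ge6$ and $N=n$. Then $\Delta=n^{\gamma/p}\ge d^{\beta/p}$, so $D\le d\Delta$. Apply Part 2 of Theorem~\ref{thm:maxima}, with $1-2/p=\gamma/(\gamma+1)$.
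\end{proof}

\begin{remark}[Causal masks]
Part 1 also holds when row $i$ attends only to keys $j\le i$. Partition the lower triangle into dyadic squares, so that each row meets $O(\log n)$ of them. With the same $E_j$, find the row maxima in each square, skipping rows that vanish there, and keep the best for each row. Squares of side below $n^{0.9}$ cost $O(n^{1.9}d)$ in total by direct evaluation. Lemma~\ref{lem:race} applies within each larger square. There are $O(n/m)$ squares of side $m$, and each costs $m^{2-2/p+o(1)}$ as in the proof above.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We treat high degree in Section~\ref{sub:ov}, the exponent $2\omega/3$ in Section~\ref{sub:bulb}, and high accuracy in Section~\ref{sub:exact}. Unused coordinates are filled with zeros. When we add a key, we also duplicate a query.

\subsection{High-Degree Polynomial Attention}\label{sub:ov}

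\begin{fact}[Rubinstein \cite{rub18}]\label{fac:ma}
Let Alice and Bob hold $a,b\in\{0,1\}^m$, and let $2\le T\le m$. There is a protocol, computable in time polynomial in $m$, of the following form. Merlin sends Alice $O(m\log T/T)$ bits. Public coins are then tossed, Bob sends Alice $O(T\log T)$ bits, and Alice accepts or rejects.
\begin{itemize}
\item If $\langle a,b\rangle=0$, some message of Merlin makes Alice accept with probability $1$.
\item Otherwise, every message makes her accept with probability at most $1/2$.
\end{itemize}
\end{fact}

\begin{proof}[Proof of Part 3 of Theorem~\ref{thm:main}]
We may assume $\delta<1/2$. Let $c$ be the constant of Hypothesis~\ref{hyp:ov} for $\delta/2$, and take two lists of $n-1$ vectors of length at most $\lceil c\log n\rceil$. Fix a constant $T$ for which Merlin has at most $n^{\delta/4}$ possible messages. Bob then has a constant number $B$ of possible messages.

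Let $\ell$ be the largest even integer with $(2B)^\ell\lceil12\log n\rceil+1\le d$. If $C$ is large enough, then $\ell\ge4$ and $\ell\ge c'\log(2+d/\log n)$, where $c'>0$ depends only on $B$. Thus $\ell\beta\ge c'C\log n$, and after increasing $C$ we have
\begin{align}\label{eq:gap}
2^{\ell\beta/4}\ge n^2 .
\end{align}

A \emph{test} consists of $\ell$ independent runs of the protocol with the same message of Merlin, and it passes if all of them accept. Draw the coins for $R:=2^\ell\lceil12\log n\rceil$ independent tests. For each message of Merlin, build the following instance, with one block of $B^\ell$ coordinates per test.
\begin{itemize}
\item For $a$ in the first list, each block of its query is the indicator of the tuples of Bob's messages that pass that test.
\item For $b$ in the second list, each block of its key is the indicator of the tuple that Bob sends. Its value is $+1$.
\item One extra key has value $-1$. Using one more coordinate, it has score $R2^{-\ell/2}$ against every query.
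\end{itemize}
The score of a pair $(a,b)$ is the number of tests passed.

If $\langle a,b\rangle=0$, then this score is $R$ for some message of Merlin. In that instance, the extra key has weight at most $2^{-\ell\beta/2}\le1/n$ in the row of $a$. So the output in that row is at least $1-2/n$.

Suppose that no pair is orthogonal. By Fact~\ref{fac:tail}, a given score exceeds $2R2^{-\ell}$ with probability at most $n^{-4}$. So with probability at least $1-1/n$ no score does, in any instance. The ordinary keys then have total weight at most
\begin{align*}
n\,(2\cdot2^{-\ell/2})^\beta\le n\,2^{-\ell\beta/4}\le1/n,
\end{align*}
where the first step uses $\ell\ge4$ and the second uses Eq.~\eqref{eq:gap}. Every output is then at most $-1+2/n$.

An approximation with constant error $\epsilon<1$ preserves these signs. Each instance is built in time $\wt O(nd)$. An $O(n^{2-\delta})$-time algorithm would therefore decide Orthogonal Vectors in time $O(n^{2-3\delta/4})$, contrary to the choice of $c$.
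\end{proof}

\subsection{The Exponent at the Addressing Threshold}\label{sub:bulb}

In the light bulb problem with constant correlation $\rho>0$, we observe two lists of $n$ streams of uniform random signs. All signs are independent, except that one stream from each list agrees with the other at each step with probability $(1+\rho)/2$. The task is to find this pair. It can be solved in time $n^{2\omega/3+o(1)}$ \cite{kkk16}. To our knowledge, no smaller exponent that holds for every $\rho$ is known.

\begin{theorem}\label{thm:bulb}
Suppose that $\PA(n,d,\beta,0.1)$ can be solved in time $\wt O(d^{O(1)}n^\kappa)$ whenever $d^\beta\le n^2$, where $\kappa\ge1$. Then, for every constant $\rho>0$, the light bulb problem can be solved in time $n^{\kappa+o(1)}$.
\end{theorem}
\begin{proof}
Read $d=\lceil e^{\sqrt{\log n}}\rceil$ signs of each stream, and use the two lists as queries and keys. With probability $1-o(1)$, the planted pair has score at least $\rho d/2$, all other scores are at most $\sqrt{6d\log n}$ in absolute value, and no row is zero.

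Let $\beta$ be the least even integer with $(\rho^2d/(24\log n))^{\beta/2}\ge10n$. Then $d^{\beta/2}=n^{1+o(1)}$, and the planted entry of $P$ is at least $10/11$. Pad with zero keys to $d^{\beta/2}$ tokens. Let $v_j$ hold the binary digits of $j$, written as signs. In the planted row, the signs of the approximate output spell the index of the planted key. Each row proposes one pair in this way, and we check all proposals in time $O(nd)$.
\end{proof}

\subsection{High-Accuracy Polynomial Attention}\label{sub:exact}

\begin{hypothesis}[Hyperclique \cite{lvw18}]\label{hyp:clique}
For every $k\ge4$ and $\delta>0$, no $O(m^{k-\delta})$-time algorithm decides whether a $3$-uniform hypergraph on $m$ vertices has $k$ vertices all of whose triples are edges.
\end{hypothesis}

\begin{theorem}\label{thm:exact}
Assume Hypothesis~\ref{hyp:clique}, and let $\beta\ge4$ be an even constant. There is a constant $c>0$ such that $\PA(n,d,\beta,c/n)$ with $d=O(n^{2/\beta})$ has no $O(n^{2-\delta})$-time algorithm for any $\delta>0$.
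\end{theorem}
\begin{proof}
Put $r=\beta/2$ and $n=m^r$. Index queries by $r$-tuples $a$ of vertices, and keys by $r$-tuples $b$. For $1\le l\le r$, define the following indicators.
\begin{itemize}
\item $f_l(a,b)=1$ if $b_l$ forms an edge with every pair of entries of $a$.
\item $f_{r+l}(a,b)=1$ if $a_l$ forms an edge with every pair of entries of $b$.
\end{itemize}
Each of these is an inner product of two vectors in $\{0,1\}^m$, one depending on $a$ and the other on $b$. One of the two is the unit vector of the single vertex $b_l$ or $a_l$. If some triple inside a tuple is not an edge, replace all vectors of that tuple by zero. The hypergraph then has a $\beta$-clique exactly when
\begin{align*}
\sum_{a,b}\prod_{l=1}^\beta f_l(a,b)=\frac1{2^\beta\beta!}\sum_{\sigma\in\{\pm1\}^\beta}\Big(\prod_l\sigma_l\Big)\sum_aR_{\sigma,a},\qquad R_{\sigma,a}:=\sum_b\Big(\sum_l\sigma_lf_l(a,b)\Big)^\beta ,
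\end{align*}
is positive. The equality is the polarization identity.

For each $\sigma$, the score $\sum_l\sigma_lf_l(a,b)$ is an inner product in dimension $\beta m$. Give all these keys value $0$. Add one key with value $1$ and constant score $\lceil n^{1/\beta}\rceil$, and put $w=\lceil n^{1/\beta}\rceil^\beta=\Theta(n)$. The output in row $a$ is $w/(w+R_{\sigma,a})$.

Since $R_{\sigma,a}$ is an integer in $[0,\beta^\beta n]$, distinct possible outputs differ by $\Omega(1/n)$. Accuracy $c/n$ therefore determines every $R_{\sigma,a}$. So $2^\beta$ calls decide the clique problem, and $n^2=m^\beta$.
\end{proof}

\end{document}
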